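# Optimal trade-off between data accesses and qubits for quantum neighbor graph construction

Claude

*Autonomous unpublished manuscript*

Constructing the nearest-neighbor graph is the most expensive stage of quantum marginal Fisher analysis (QMFA). It searches once for each of the $N$ samples and accesses the amplitude-encoded data about $N^{3/2}$ times. Whether the neighbors of many samples can be found in parallel at a lower cost was left open. We show that the answer is determined by the number of qubits. For algorithms that run unitary circuits on $S\le N$ qubits and have unlimited classical memory, the optimal number of accesses at fixed precision is $\widetilde\Theta(N^{3/2}/\sqrt S)$. The upper bound comes from a search that reuses stored quantum samples while controlling the damage done to them. The same number of accesses suffices to estimate all $N^2$ pairwise distances, and hence any quantum fidelity kernel matrix. The lower bound shows that the graph construction in QMFA is optimal for polylogarithmically many qubits, and that classical memory cannot replace qubits even when it is readable in superposition.

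**Keywords:** quantum machine learning, marginal Fisher analysis, graph construction, gentle measurement, query–space trade-off

**PACS:** 03.67.Ac, 03.67.Lx

## 1. Introduction

Many dimensionality reduction methods begin by joining each sample to its nearest neighbors. Marginal Fisher analysis (MFA) [1] and locality preserving projection [2] are standard examples. For $N$ amplitude-encoded samples of dimension $M$, quantum distance estimation [3,4] and minimum finding [5] locate the neighbor of one sample with about $\sqrt N$ data accesses.

Li, Song, Qin, Li and Gao [6] used these tools in their quantum algorithm for MFA (QMFA). They repeat the search for every sample, and the resulting $N^{3/2}$ accesses dominate their complexity. They identify a parallel search over many samples as the missing ingredient. The exponent $3/2$ is optimal if each access returns one entry of an arbitrary table of distances [7]. That bound does not apply to amplitude encoding, since a prepared state can be stored and compared with many others.

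Indeed, shadow tomography [8–11], applied to the tensor product of all samples, estimates all overlaps from polylogarithmically many copies of each. This can now be done in polynomial time [11]. However, it holds all $N$ samples in quantum memory and processes a list of $N^2$ observables. On the lower bound side, quantum time–space trade-offs such as the one for sorting [12] charge for classical memory as well as for qubits. They do not constrain an algorithm that keeps a large classical table and uses few qubits. Distinguishing the two kinds of memory is a recognized difficulty [13].

In this paper, we determine the whole trade-off. At fixed precision and in high dimension, the number of accesses required with $S$ qubits is

$$T=\widetilde\Theta\big(N^{3/2}/\sqrt S\big),\qquad \mathrm{polylog}(NM)\le S\le N. \tag{1}$$

This holds both for the neighbor graph and for the complete distance matrix. The graph algorithm uses $\widetilde O(N^{3/2})$ other gates for every $S$. In particular, it achieves nearly linear access complexity together with subquadratic gate complexity.

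Our algorithm builds on gentle threshold tests [14,15], on amplifying many tests over one stored state [16], and on measuring damage by counting excitations [17]. The new ingredient is a Cayley-transform measurement, which gives a Grover speedup while causing damage proportional only to its success probability. The lower bound adapts the adversary method [18]. It also draws on two known ideas: classical records say little about overlaps of random states [19], and a symmetric algorithm with few qubits can depend on only a few inputs at a time [20].

The lower bound concerns access by state preparation, which is what QMFA uses to construct its graphs. It does not cover algorithms that read individual entries of the data or cells of the underlying data structure. It also counts every qubit measured during a circuit towards $S$.

The paper is organized as follows. Section 2 gives the model and the Cayley measurement. Section 3 presents the algorithms, and Section 4 analyzes their complexity. Section 5 proves the lower bound, and Section 6 concludes.

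## 2. Preliminaries

### 2.1. Neighbor graphs in marginal Fisher analysis

The data are labeled nonzero vectors $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^M$ with $\|\boldsymbol x_i\|\le1$. Write $d_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|^2$. The intrinsic graph of MFA joins each sample to its $k_1$ nearest samples of the same class. The penalty graph contains, for each class, the $k_2$ closest pairs with exactly one sample in that class.

For each $i$, fix a set of admissible partners, either the other samples of its class or the samples of other classes. An *$\varepsilon$-accurate $k$-neighbor list* consists of distinct admissible $j_1,\dots,j_k$ such that $d_{ij_l}$ exceeds the $l$-th smallest admissible value by at most $\varepsilon$.

We assume $1/N\le\varepsilon\le1$. The notation $\widetilde O$ hides factors polylogarithmic in $N$ and $M$. A quantity is *negligible* if it can be made at most $N^{-c}$, for any constant $c$, by enlarging the constants in our parameters.

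### 2.2. Computational model

**Definition 1** (amplitude access) The labels and norms are known. A *query* is a use, possibly controlled, of

$$U=\sum_i|i\rangle\langle i|\otimes U_i,\qquad U_i|0\rangle=|\boldsymbol x_i\rangle:=\boldsymbol x_i/\|\boldsymbol x_i\|,$$

or of $U^\dagger$. An algorithm must work for all unitaries $U_i$ with this property.

**Definition 2** ($S$-qubit algorithm) A randomized classical computer with unlimited memory performs a sequence of *runs*. A run initializes $S$ qubits, applies queries and other unitaries, and measures all the qubits. Its circuit may depend arbitrarily on earlier outcomes. In particular, it may read the classical memory in superposition. The query complexity is the maximum total number of queries.

Measurements inside a run are allowed if their outcomes remain stored among the $S$ qubits. Minimum finding is a sequence of Grover runs, so the graph construction of Ref. [6] fits this definition with polylogarithmic $S$.

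Our algorithms use the states $|\phi_i\rangle=\sqrt{2/3}\,|0\rangle|0\rangle+\sqrt{1/3}\,|1\rangle|\boldsymbol x_i\rangle$, each of which costs one query. The matrix $F_{ij}=|\langle\phi_i|\phi_j\rangle|^2$ is positive semidefinite with unit diagonal, and

$$d_{ij}=\|\boldsymbol x_i\|^2+\|\boldsymbol x_j\|^2-2\|\boldsymbol x_i\|\|\boldsymbol x_j\|\big(3\sqrt{F_{ij}}-2\big). \tag{2}$$

This is a decreasing, $9$-Lipschitz function of $F_{ij}\in[1/9,1]$.

### 2.3. Cayley measurement

**Definition 3** (Cayley measurement) For an operator $L:\mathcal H\to\mathcal H'$, let

$$C(L)=2L(I+L^\dagger L)^{-1},\qquad C_0(L)=(I-L^\dagger L)(I+L^\dagger L)^{-1}.$$

Since $C^\dagger C+C_0^2=I$, these are the Kraus operators of a measurement. We call the outcome $C(L)$ a *click*.

**Definition 4** (smoothness) Given Hermitian operators $\mathcal E$ on $\mathcal H$ and $\mathcal E'$ on $\mathcal H'$, we call $L$ *$\beta$-smooth* if $\mathcal E'L-L\mathcal E=BL$ for some $B$ with $\|B\|\le\beta$.

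Smoothness is unchanged when $L$ is multiplied by a scalar. By the next lemma, we can therefore amplify $L$ without increasing the damage per click. The proof is in Appendix A.

**Lemma 1** (properties of the Cayley measurement) Let $L$ be $\beta$-smooth.

(a) $C(L)$ is $3\beta$-smooth.

(b) Evaluate $\mathcal E'$ after a click and $\mathcal E$ otherwise. The expected value exceeds the initial expectation of $\mathcal E$ by at most $\beta\Pr[\text{click}]$.

(c) If $L/\alpha$ is a block of a unitary, with $\alpha\ge1$, then the measurement can be implemented coherently to error $\delta$ with $O(\alpha\log(\alpha/\delta))$ uses of that unitary and its inverse.

## 3. Quantum algorithm

### 3.1. Parallel search

We call $i$ the *row* and $j$ the *column* of a pair $(i,j)$.

**Theorem 1** (parallel search) Let $1\le s\le N$. Given a set $\mathcal O\subseteq[N]^2$, a sign $\sigma$ and thresholds $\theta_{ij}$, define the scores $f_{ij}=\sigma F_{ij}-\theta_{ij}$. There is an algorithm with $\widetilde O(s/\varepsilon^3)$ qubits and $\widetilde O(\varepsilon^{-3}N^{3/2}/\sqrt s)$ queries that accepts pairs of $\mathcal O$ in distinct rows. Except with negligible probability,

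(a) every accepted pair has score at least $-\varepsilon$;

(b) every pair of $\mathcal O$ with score at least $\varepsilon$ shares its row with an accepted pair.

In the *matching version*, the accepted pairs also have distinct columns, and "row" in (b) is replaced by "row or column".

We divide the rows into blocks of at most $s$ and process the blocks one after another. We also divide the columns into at most $s$ groups of size at most $n=\lceil N/s\rceil$. Fix a gap $\gamma$, to be chosen below. A pair is *high* if its score is at least $\gamma$, and *low* if its score is at most $-\gamma$.

**Stage 1: Testing one pair**

For each row $i$ of the block, a register $\mathsf R_i$ is initialized to $|\phi_i\rangle^{\otimes r}$. To examine column $j$, a workspace $\mathsf W$ is prepared in $|\phi_j\rangle^{\otimes r}$. Let $Z_l$ swap the $l$-th copies in $\mathsf R_i$ and $\mathsf W$, and define

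$$Z=\frac1r\sum_{l=1}^rZ_l,\qquad A_{ij}=\min\{1,\,e^{\lambda(\sigma Z-\theta_{ij})}\}. \tag{3}$$

A copy is *excited* if it is orthogonal to its intended state. Let $\mathcal E_i=\sum_l(I-|\phi_i\rangle\langle\phi_i|)_l$ count the excitations in $\mathsf R_i$. Similarly, let $\mathcal E_{\mathsf W,j}$ count those in $\mathsf W$ relative to $\phi_j$. The following lemma is proved in Appendix B.

**Lemma 2** (pair test) There are $\lambda=O(\gamma^{-1}\log N)$ and $r=\widetilde O(\gamma^{-3})$ with the following properties, where $\beta=18\lambda$ and $\nu=\lceil12\beta\rceil$.

(a) $A_{ij}$ is $6\lambda$-smooth with respect to the number of excitations in any subset of the $2r$ copies.

(b) If $(i,j)$ is low, then $\|\Pi A_{ij}\|$ is negligible, where $\Pi$ projects onto $\mathcal E_i+\mathcal E_{\mathsf W,j}\le\nu$.

(c) If $(i,j)$ is high, every state with $\langle A_{ij}^2\rangle\le1/4$ satisfies $\langle\mathcal E_i+\mathcal E_{\mathsf W,j}\rangle\ge\nu/4$.

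**Stage 2: Testing a block against a group**

A row is *active* until it has been reported in the current run. Put

$$L_j=\sum_{i\ \text{active},\ (i,j)\in\mathcal O}|i\rangle\otimes A_{ij}.$$

This operator compares the workspace with the whole block and requires no queries. Its norm can be as large as $\sqrt s$, and dividing by $\sqrt s$ would cancel the speedup. We normalize it by Cayley transforms instead. With $\ell=\lceil\log_2s\rceil+1$ and $V_j=I\otimes|\phi_j\rangle^{\otimes r}$, define for the current group

$$K=\frac1{\sqrt{n\ell}}\sum_{j\in\text{group}}\ \sum_{a=0}^{\ell-1}|j,a\rangle\otimes C(2^{-a/2}L_j)\,V_j. \tag{4}$$

Then $\|K\|\le1$, and $K$ is a block of a unitary that makes $r$ queries.

**Stage 3: Searching with stored samples**

Let $t^*$ be the smallest power of two that is at least $24n\ell$. A *sweep* performs the Cayley measurement of $\sqrt t\,K$ a total of $m=O(\log N)$ times for each $t=1,2,4,\dots,t^*$. It stops at the first click, and is *silent* if there is none.

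**Algorithm 1** One run on a block

1. Prepare the registers $\mathsf R_i$, make all rows of the block active, and select the first group.
2. Perform a sweep. If it is silent, select the next group and repeat this step, or stop if no group remains.
3. After a click, measure $(i,j)$, make row $i$ inactive, and set the used workspace aside.
4. Estimate the score of $(i,j)$ within $\gamma$ by swap tests on fresh copies. If the estimate is at least $-2\gamma$, accept the pair and delete its row from $\mathcal O$. In the matching version, also delete its column.
5. Return to step 2.

The stored samples are not prepared again during the run, so some of them may be damaged. The next lemma, also proved in Appendix B, shows that the run makes progress nevertheless.

**Lemma 3** (progress of a run) Suppose that initially $g$ rows of the block have a pair in $\mathcal O$ that is not low. After the run, the expected number of rows of the block with a high pair in $\mathcal O$ is at most $g/2$, up to a negligible term.

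**Proof of Theorem 1** Perform $p^*=O(\log N)$ runs on each block, with $\gamma=\varepsilon/(2p^*)$. In run $p=0,\dots,p^*-1$, use the thresholds $\theta_{ij}+2p\gamma$. A pair that is not low in run $p+1$ is high in run $p$. By Lemma 3, the expectation of $g$ therefore halves in each run, up to a negligible term.

After the last run, except with negligible probability, no pair of the block with original score at least $2p^*\gamma=\varepsilon$ remains in $\mathcal O$. This gives (b). Step 4 accepts only pairs with original score at least $-3\gamma\ge-\varepsilon$, which gives (a). The resources are counted in Section 4. ∎

### 3.2. Constructing the graphs and the distance matrix

**Theorem 2** (graph construction) For every $1\le s\le N$, an algorithm with $\widetilde O(s/\varepsilon^3)$ qubits can compute, except with negligible probability,

(i) $\varepsilon$-accurate $k$-neighbor lists for all samples, using $\widetilde O(k\varepsilon^{-4}N^{3/2}/\sqrt s)$ queries and $\widetilde O(k\varepsilon^{-4}N^{3/2})$ other gates;

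(ii) all $d_{ij}$ within $\varepsilon$, using $\widetilde O(\varepsilon^{-5}N^{3/2}/\sqrt s)$ queries and polynomial time.

The gate count treats a random access to classical memory or to a stored qubit as one gate.

**Proof** It suffices to obtain accuracy $O(\varepsilon)$.

(i) Neighbor lists

For $\Delta=\varepsilon,2\varepsilon,\dots,\lceil4/\varepsilon\rceil\varepsilon$, apply Theorem 1 a total of $k$ times with $\sigma=1$, and append each accepted column to the list of its row. The set $\mathcal O$ consists of the admissible unlisted pairs whose list is not full. The threshold $\theta_{ij}$ is $\varepsilon$ below the least value of $F_{ij}$ for which Eq. (2) gives $d_{ij}\le\Delta$. Pairs with no such value are omitted.

Accepted pairs satisfy $d_{ij}\le\Delta+18\varepsilon$. After the $k$ calls, each list is full or contains every admissible $j$ with $d_{ij}\le\Delta$. Hence the lists are $19\varepsilon$-accurate.

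(ii) All distances

We first learn $F$ on most of the samples by online matrix prediction [21,22]. Suppose the samples have positive weights $w_i$ summing to one. Repeat sample $i$ exactly $\lceil Nw_i\rceil$ times, giving $N'\le2N$ items, and let $F$ now denote their fidelity matrix. Then $F/N'$ is a density matrix.

We use the matrix multiplicative weights bound [21]. If $B_t$ are symmetric with $\|B_t\|\le1$, $0<\eta\le1$, and the density matrices $\rho_t$ are proportional to $\exp(\eta\sum_{t'<t}B_{t'})$, then

$$\sum_{t=1}^R\mathrm{Tr}\,B_t(F/N'-\rho_t)\le\eta R+\eta^{-1}\ln N'. \tag{5}$$

In step $t$, put $H=N'\rho_t$. For both signs $\sigma$, run the matching version of Theorem 1 on all pairs, with scores $\sigma(F_{ij}-H_{ij})-2\varepsilon$. If one sign yields at least $N'/40$ accepted pairs, sum over those pairs to define

$$B_t=\frac\sigma2\sum_{(i,j)}\big(|i\rangle\langle j|+|j\rangle\langle i|\big).$$

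The pairs have distinct rows and distinct columns, so $\|B_t\|\le1$. Also, the $t$-th term of Eq. (5) is at least $\varepsilon/40$. With $\eta=\varepsilon/80$, there can be only $O(\varepsilon^{-2}\log N)$ such steps.

In the first step where both signs yield fewer pairs, the accepted pairs touch at most $N'/10\le N/5$ items. For any two untouched items, $|F_{ij}-H_{ij}|\le3\varepsilon$. Call a sample *covered* if one of its repetitions is untouched. The uncovered samples have total weight at most $1/5$.

Now start with unit weights and repeat this procedure $R'$ times, using the normalized weights and then doubling the weight of every uncovered sample. The total weight is at most $N(6/5)^{R'}$, which is less than $2^{R'/2}$ for a suitable $R'=O(\log N)$. Thus every sample is covered in more than half of the repetitions. Any two samples are covered together at least once, and Eq. (2) gives their distance. ∎

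Part (i) gives the intrinsic graph of MFA. For the penalty graph, compute $k_2$ neighbors from other classes for every sample, estimate these $k_2N$ distances by swap tests, and keep the $k_2$ smallest for each class. Part (ii) supplies the distances for any other rule of graph construction. Its proof applies to arbitrary states $|\phi_i\rangle$, so it also estimates the fidelity kernel matrix of any quantum feature map.

## 4. Complexity analysis

(i) Queries and qubits

A run has at most $s$ clicks and at most $s$ silent sweeps. Each sweep contains $O(\log^2N)$ measurements. By Lemma 1(c), each measurement uses the unitary for $K$ a total of $\widetilde O(\sqrt{N/s})$ times, with negligible error. Preparation and verification require $\widetilde O(rs)$ further queries. A run therefore makes $\widetilde O(r\sqrt{Ns})$ queries. There are $\widetilde O(N/s)$ runs and $r=\widetilde O(\varepsilon^{-3})$, which gives the query bound of Theorem 1.

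To make the run unitary, fix a schedule of $2s$ sweeps and control each step on the recorded outcomes. Give each sweep its own workspace, verification copies and outcome registers. Together with the stored samples, these occupy $\widetilde O(rs)$ qubits, and no qubit is reset.

(ii) Other gates

To encode $L_j/\sqrt s$, prepare a uniform superposition of rows, fetch $\mathsf R_i$, compute $Z$ by coherent swap tests, rotate an ancilla according to Eq. (3), and uncompute. For the neighbor lists, thresholds and membership in $\mathcal O$ follow from lookups of norms, labels and lists, so this takes $\widetilde O(r)$ gates. By Lemma 1(c), the unitary for $K$ takes $\widetilde O(r\sqrt s)$ gates. The gate count is thus $\widetilde O(\sqrt s)$ times the query bound, as claimed in Theorem 2(i).

If a query takes time $T_X$, the time for fixed $k$ and $\varepsilon$ is $\widetilde O\big(N^{3/2}(1+T_X/\sqrt s)\big)$. The corresponding time in Ref. [6] is $\widetilde O(N^{3/2}T_X)$. The saving reaches a factor $\sqrt N$ when state preparation is expensive. Table 1 summarizes the comparison.

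**Table 1.** Cost of the neighbor graph for fixed $k$ and $\varepsilon$, omitting polylogarithmic factors.

| Method | Qubits | Queries | Other operations |
|---|---|---|---|
| Separate searches [6] | $1$ | $N^{3/2}$ | $N^{3/2}$ |
| General shadow tomography [8–11] | $\ge N$ | $N$ | $\ge N^2$ |
| Theorem 2 | $S\le N$ | $N^{3/2}/\sqrt S$ | $N^{3/2}$ |
| Theorem 3 (lower bound) | $S\le N$ | $N^{3/2}/\sqrt S$ | – |

## 5. Lower bound

**Theorem 3** (optimality) Let $M\ge N^{21}$ and $\log_2M\le S\le N\log_2M$. Suppose an $S$-qubit algorithm outputs, with probability at least $2/3$, a $1$-accurate nearest neighbor for each of any $N$ unit vectors of one class in dimension $M+1$. Then its query complexity satisfies

$$T=\Omega\Big(N^{3/2}\sqrt{\log M/S}\Big).$$

Theorems 2 and 3 give Eq. (1), since distances accurate to $1/2$ determine such neighbors. In the proof we may assume that $N$ is large, that $T\le N^2$, and that every run makes a query. We fix the classical coins and average over them at the end.

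(i) Hard instances

Let $\mu$ be a partial matching on $[N]$. Assign an independent uniformly random unit vector of $\mathbb R^M$ to each pair of $\mu$ and to each unmatched index. We call these vectors the *variables*. Matched samples are equal. With probability $1-o(1)$, all other squared distances exceed $3/2$. Take $|0\rangle$ orthogonal to $\mathbb R^M$, and let $U_i=R(\boldsymbol x_i)$, where

$$R(\boldsymbol x)=I-(|0\rangle-|\boldsymbol x\rangle)(\langle0|-\langle\boldsymbol x|). \tag{6}$$

This reflection exchanges $|0\rangle$ and $|\boldsymbol x\rangle$. An extra index on which $U$ acts trivially accounts for controlled queries.

In the *refreshed experiment*, $\mu$ stays fixed but all variables are drawn again before each run. The next lemma says that classical memory cannot detect this change.

**Lemma 4** (refreshing) For every $\mu$, the distributions of the outcome history in the true and refreshed experiments have total variation distance $o(1)$.

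(ii) Information obtained in one run

Regard the state of a run as a function $\psi$ of the variables, with the $L^2$ norm over their distribution. Let $\mathrm E_a$ average over variable $a$, and put $D_a=I-\mathrm E_a$.

**Lemma 5** (few qubits depend on few samples) At every time in a run, $\sum_a\|D_a\psi\|^2\le\kappa$, where $\kappa=O(S/\log M)$.

Both lemmas are proved in Appendix C.

Fix $\mu$ and a run with $\tau$ queries. Let $e=(i,j)$ be an ordered pair of distinct unmatched indices, and let $\mu+e$ be the enlarged matching. Write $\psi_t$ and $\varphi_t$ for the states before query $t$ under $\mu$ and $\mu+e$, respectively. Let $P_i$ project the query index onto $i$, and define

$$u_t=\|(P_i+P_j)\psi_t\|^2,\qquad w_t=\|(P_i+P_j)\varphi_t\|^2,$$

$$v_t=\|D_iP_j\psi_t\|^2+\|D_jP_i\psi_t\|^2.$$

Thus $v_t$ is the weight with which the run queries one end of $e$ while its state depends on the other. Let $q$ and $p$ be the outcome distributions under $\mu$ and $\mu+e$, and let $H^2=\frac12\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. The following lemma is proved in Appendix D.

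**Lemma 6** (one run) There are numbers $b_e\ge0$ with $\sum_eb_e=O(\tau\kappa)$ such that

$$H^2\le O\Big(\sum_{t=1}^\tau\sqrt{(u_t+w_t)v_t}\Big)+b_e. \tag{7}$$

(iii) Combining the runs

**Proof of Theorem 3** Choose $\mu$ uniformly among matchings with $\lfloor N/4\rfloor$ pairs, and then choose $e$ uniformly. Let $Q(h)$ and $P(h)$ be the probabilities of reaching history $h$ in the refreshed experiments for $\mu$ and $\mu+e$. Put $\omega(h)=\min\{P(h),Q(h)\}$, and let $H_h^2$ refer to the run performed after $h$.

Let $\mathcal A$ be the event that $j$ is returned as the neighbor of $i$. Correctness and Lemma 4 give $\mathbb E\,P(\mathcal A)\ge2/3-o(1)$. Since $Q$ does not depend on $e$, we have $\mathbb E\,Q(\mathcal A)=O(1/N)$.

Cut the tree of histories at the first nodes where $P/Q\notin[1/2,2]$. These nodes have total $P$-probability at least $P(\mathcal A)-2Q(\mathcal A)$. At each of them, $(\sqrt P-\sqrt Q)^2\ge(1-2^{-1/2})^2P$. Telescoping $\sqrt{PQ}$ over the truncated tree gives

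$$\frac12\sum_{\text{leaves}}(\sqrt P-\sqrt Q)^2=\sum_{h\ \text{internal}}\sqrt{P(h)Q(h)}\,H_h^2\le\sqrt2\sum_h\omega(h)H_h^2.$$

Consequently,

$$\mathbb E\sum_h\omega(h)H_h^2=\Omega(1). \tag{8}$$

We bound the same sum from above. Given $\mu$, the pair $e$ is uniform among $\Theta(N^2)$ choices. The averages of $u_t$, $v_t$ and $b_e$ over $e$ are therefore $O(1/N)$, $O(\kappa/N^2)$ and $O(\tau\kappa/N^2)$, by Lemmas 5 and 6. Using $\omega\le Q$, we obtain

$$\mathbb E\sum_{h,t}\omega u_t=O(T/N),\qquad \mathbb E\sum_{h,t}\omega v_t+\mathbb E\sum_h\omega b_e=O(T\kappa/N^2).$$

Given $\mu+e$, the pair $e$ is uniform among its $\Theta(N)$ disjoint pairs. Using $\omega\le P$ gives $\mathbb E\sum_{h,t}\omega w_t=O(T/N)$. Equations (7) and (8) and the Cauchy–Schwarz inequality now yield

$$\frac{T\sqrt\kappa}{N^{3/2}}+\frac{T\kappa}{N^2}=\Omega(1).$$

Since $\kappa=O(N)$, the first term dominates up to a constant. Hence $T=\Omega(N^{3/2}/\sqrt\kappa)$. ∎

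## 6. Conclusion

We have shown that constructing the neighbor graph of amplitude-encoded data obeys the trade-off $T^2S=\widetilde\Theta(N^3)$. Searching for the neighbors of $s$ samples together saves a factor $\sqrt s$ in data accesses, and no algorithm in our model saves more with comparable quantum memory. At fixed precision, the complete distance matrix has the same query complexity as the graph, up to logarithmic factors.

Several questions remain. We have not optimized the dependence on $\varepsilon$. We have also not proved the lower bound for algorithms that read individual entries, or for those that recycle measured qubits while keeping others coherent. Finally, it is open whether many qubits can bring the total gate count below $N^{3/2}$.

## Appendix A: Proof of Lemma 1

Put $Y=L^\dagger L$ and $G=(I+Y)^{-1}$.

(a) Smoothness gives $[\mathcal E,Y]=L^\dagger(B-B^\dagger)L$, and $[\mathcal E,G]=-G[\mathcal E,Y]G$. Hence

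$$\mathcal E'LG-LG\mathcal E=\big(B-LGL^\dagger(B-B^\dagger)\big)LG.$$

The claim follows from $\|LGL^\dagger\|\le1$.

(b) For an input $\psi$, let $u=G\psi$. Then $\psi=(I+Y)u$, $C_0\psi=(I-Y)u$ and $C\psi=2Lu$. The change in expectation is

$$4\langle Lu,\mathcal E'Lu\rangle-4\,\mathrm{Re}\langle Lu,L\mathcal Eu\rangle=4\,\mathrm{Re}\langle Lu,BLu\rangle\le\beta\|C\psi\|^2.$$

Mixed states follow by linearity.

(c) Let $H=\begin{pmatrix}0&L^\dagger\\L&0\end{pmatrix}$. The unitary $2(I-\mathrm iH)^{-1}-I$ maps $(\psi,0)$ to $(C_0\psi,\mathrm iC\psi)$. The function $2(1-\mathrm i\alpha y)^{-1}-1$ has modulus one on $[-1,1]$, and is analytic and bounded by $5$ for $|\mathrm{Im}\,y|\le1/(2\alpha)$. Its Chebyshev series therefore reaches error $\delta$ at degree $O(\alpha\log(\alpha/\delta))$.

We use two results of Ref. [23]. First, a degree-$d$ polynomial bounded by $1/4$ on $[-1,1]$ can be applied to a block-encoded Hermitian matrix with $O(d)$ calls. Second, robust oblivious amplitude amplification removes a constant normalization from an approximately encoded unitary with $O(1)$ calls. Applying them to $H/\alpha$ proves the claim. ∎

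## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2** (a) Let $\pi$ be the excitation projector of one copy in the $l$-th pair. Let $A'$ be defined by Eq. (3) with $Z$ replaced by $Z-Z_l/r$. It commutes with $\pi$ and with $A_{ij}$. Moreover, $A_{ij}=DA'$, where $D$ is positive with spectrum in $[e^{-\lambda/r},e^{\lambda/r}]$. For $r\ge3\lambda$,

$$\|[\pi,A_{ij}]A_{ij}^{-1}\|=\|\pi-D\pi D^{-1}\|\le e^{2\lambda/r}-1\le3\lambda/r.$$

Summing over at most $2r$ copies proves (a).

For the other parts, let $\Lambda$ project onto $|Z-F_{ij}|>\gamma/2$. The range of $\Pi$ splits into at most $(2r+1)^\nu$ orthogonal subspaces, according to the set of excited copies. In each of them, all but at most $\nu$ pairs are in the product state $\phi_i\otimes\phi_j$. Their swaps give independent signs of mean $F_{ij}$. If $r\ge8\nu/\gamma$, the remaining pairs contribute at most $\gamma/4$ to $|Z-F_{ij}|$. The Hoeffding and Cauchy–Schwarz inequalities give

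$$\|\Lambda\Pi\|^2\le\delta^2:=2(2r+1)^\nu e^{-\gamma^2r/32}.$$

Choose $\lambda$ so that $e^{-\lambda\gamma/2}$ is negligible, and then $r=\widetilde O(\gamma^{-3})$ so that $\delta$ is negligible.

(b) For a low pair, $\|\Pi A_{ij}\|=\|A_{ij}\Pi\|\le\delta+e^{-\lambda\gamma/2}$.

(c) For a high pair, $I-A_{ij}^2\preceq\Lambda$. Thus

$$\tfrac34\le\langle\Lambda\rangle\le2\delta^2+2\langle I-\Pi\rangle\le2\delta^2+2\langle\mathcal E_i+\mathcal E_{\mathsf W,j}\rangle/\nu,$$

and the claim follows. ∎

**Proof of Lemma 3** We analyze exact measurements and correct verification, since the errors in both are negligible. Say that a row *fails* the first time one of the following occurs:

- it is reported in a low pair;
- a silent sweep ends while it is active and has a high pair of $\mathcal O$ in the current group.

Every row that still has a high pair in $\mathcal O$ after the run has failed. Indeed, a reported pair that is not low is accepted, and every group ends with a silent sweep.

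Let $\mathcal I$ be the set of rows that have not yet failed. Define the *energy* as the expectation of $\mathcal E=\sum_{i\in\mathcal I}\mathcal E_i$, conditioned on the outcomes so far. It starts at zero and is always nonnegative.

(i) Energy added by measurements

By Lemma 2(a), $L_j$ is $6\lambda$-smooth with respect to $\mathcal E+\mathcal E_{\mathsf W,j}$, with $B$ block diagonal in $i$. Also $\mathcal E_{\mathsf W,j}V_j=0$. By Lemma 1(a), $K$ is therefore $\beta$-smooth with respect to $\mathcal E$ and

$$\mathcal E'=\mathcal E+\sum_j|j\rangle\langle j|\otimes\mathcal E_{\mathsf W,j}.$$

Measuring $(i,j)$ commutes with $\mathcal E'$. By Lemma 1(b), the expected total energy added, including that of the workspaces, is at most $\beta\,\mathbb E[\text{clicks}]$. Energy is removed when a workspace is set aside or a row leaves $\mathcal I$.

(ii) Energy removed by a low report

The component $(j,a,i)$ of $C(\sqrt tK)$ equals $A_{ij}$ multiplied on the right by an operator of norm at most $4\sqrt{t^*}$. By Lemma 2(b), the joint probability of reporting a low pair and having at most $\nu$ excitations in $\mathsf R_i\mathsf W$ is negligible. These failures therefore remove expected energy at least $\nu$ times their expected number, up to a negligible term.

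(iii) Energy removed by a silent sweep

For $0\le y\le s$,

$$\sum_{a=0}^{\ell-1}\frac{4\cdot2^{-a}y}{(1+2^{-a}y)^2}\ge\frac89\cdot\frac y{1+y}.$$

To see this, take $a=0$ if $y\le1$, and otherwise take $a$ with $2^{-a}y\in[1/2,1]$. For an active pair $(i,j)\in\mathcal O$ in the group, $A_{ij}^2\preceq L_j^\dagger L_j\preceq sI$. The function $y/(1+y)$ is operator monotone and $A_{ij}^2\preceq I$, so

$$K^\dagger K\succeq\frac1{3n\ell}V_j^\dagger A_{ij}^2V_j. \tag{B1}$$

Every eigenvalue $y\ge1/t^*$ of $K^\dagger K$ satisfies $ty\in[1,2]$ for some $t$ in the sweep. A silent sweep multiplies the corresponding amplitude by a factor of modulus at most $3^{-m}$.

Silent outcomes of conditional probability below $9^{-m}t^*$ have negligible total probability. After any other silent outcome, $\langle K^\dagger K\rangle\le2/t^*$. Equation (B1) then gives $\langle V_j^\dagger A_{ij}^2V_j\rangle\le1/4$. By Lemma 2(c), every row that fails at this moment has $\langle\mathcal E_i\rangle\ge\nu/4$.

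(iv) Counting failures

The energy removed cannot exceed the energy added. Since $\nu\ge12\beta$, we obtain $\mathbb E[\text{failures}]\le\frac13\mathbb E[\text{clicks}]$, up to a negligible term. Each row is reported at most once, and a reported row outside the initial $g$ rows has failed. Hence $\text{clicks}\le g+\text{failures}$, and $\mathbb E[\text{failures}]\le g/2$ up to a negligible term. ∎

## Appendix C: Proofs of Lemmas 4 and 5

We use two standard facts about unit spheres in $\mathbb R^M$ [24]. On a product of such spheres with the Euclidean metric, a $1$-Lipschitz function is sub-Gaussian with variance parameter $O(1/M)$. On one sphere, the Poincaré inequality gives $\mathrm{Var}\,f\le(M-1)^{-1}\mathbb E\|\nabla f\|^2$.

**Proof of Lemma 4** In hybrid $t$, the first $t$ runs share the variables $x$, and every later run uses fresh ones. Hybrid $T$ is the true experiment and hybrid $1$ is the refreshed one.

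Fix an event. For a history $h$ of $t-1$ runs, let $f_h(x)$ be its probability when the next run uses $x$ and later runs use fresh variables. By Eq. (6), $f_h$ is $O(T)$-Lipschitz. There are at most $2^{ST}$ such histories. The probabilities of the event in hybrids $t$ and $t-1$ thus differ by at most

$$\mathbb E_x\max_h|f_h(x)-\mathbb Ef_h|=O\big(T\sqrt{ST/M}\big).$$

The sum over $t$ is $O(T^{5/2}\sqrt{S/M})=o(1)$. ∎

**Proof of Lemma 5** Fix a set $A$ of $k$ variables and one amplitude $f=\langle z|\psi\rangle$, viewed as a polynomial through Eq. (6). Applying the Poincaré inequality in each variable of $A$ gives

$$\Big\|\prod_{a\in A}D_af\Big\|^2\le(M-1)^{-k}\,\mathbb E\|\nabla_Af\|_2^2. \tag{C1}$$

Here $\nabla_Af$ is the tensor of mixed derivatives with one coordinate $c_a\in[M]$ for each $a\in A$.

With $|\xi\rangle=|0\rangle-|\boldsymbol x\rangle$, we have $\partial_cR=|c\rangle\langle\xi|+|\xi\rangle\langle c|$ and $\|\xi\|=\sqrt2$. A query is a sum of terms that each depend on at most one variable, so derivatives in distinct variables must fall on distinct queries. Thus $\nabla_Af$ is a sum of at most $(2T)^k$ tensors. In each of them, every $c_a$ occurs exactly once, as a ket or as a bra.

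Consider one such tensor. By taking the adjoint if necessary, assume that at least half of the indices are kets. Fix the bra indices, for which there are at most $M^{k/2}$ choices, and contract the ket indices with an arbitrary unit tensor $\zeta$. The result is an amplitude of the following process. Hold $\zeta$ in auxiliary registers. At each ket position, apply $\langle\xi|$ to the data register and replace it by the next auxiliary register.

Each of the $k$ differentiated steps has norm at most $\sqrt2$, and all other steps are unitary. The amplitude is therefore at most $2^{k/2}$ in modulus. Since $\zeta$ was arbitrary, the tensor in the ket indices has Euclidean norm at most $2^{k/2}$. It follows that

$$\|\nabla_Af\|_2^2\le(2T)^{2k}2^kM^{k/2}.$$

Let $\psi=\sum_A\psi^A$ be the orthogonal Efron–Stein decomposition [25], where $\psi^A=\prod_{a\in A}D_a\prod_{a\notin A}\mathrm E_a\,\psi$. Sum Eq. (C1) over the $2^S$ amplitudes and the at most $N^k$ sets of size $k$. This gives

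$$\sum_{|A|\ge k}\|\psi^A\|^2\le2^S\big(16NT^2/\sqrt M\big)^k\le2^SM^{-k/4}.$$

For $k=\lceil4S/\log_2M\rceil+4$, the right side is at most $1/M$. Hence

$$\sum_a\|D_a\psi\|^2=\sum_A|A|\,\|\psi^A\|^2\le k+N/M.\qquad∎$$

## Appendix D: Proof of Lemma 6

We compare the two executions through the linear map

$$J\chi=(\mathrm E_i\chi+\mathrm E_j\chi-\mathrm E_i\mathrm E_j\chi)\big|_{\boldsymbol x_j=\boldsymbol x_i}.$$

It discards the component that depends on both variables and then identifies them. Let $\chi_i=D_i\mathrm E_j\chi$, and let $\chi_j$ be $D_j\mathrm E_i\chi$ with $\boldsymbol x_j$ renamed $\boldsymbol x_i$. By orthogonality,

$$\|J\chi\|^2=\|\chi\|^2-\|D_iD_j\chi\|^2+2\,\mathrm{Re}\langle\chi_i,\chi_j\rangle. \tag{D1}$$

In particular, $\|J\|\le\sqrt2$.

(i) Queries

The difference $\varphi-J\psi$ is initially zero. The map $J$ commutes with input-independent operators and with queries at indices other than $i$ and $j$. If $\chi$ does not depend on $\boldsymbol x_i$, then $JR(\boldsymbol x_j)\chi=R(\boldsymbol x_i)J\chi$. For general $\chi$, applying this identity to $\mathrm E_i\chi$ gives

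$$\|JR(\boldsymbol x_j)\chi-R(\boldsymbol x_i)J\chi\|\le2\sqrt2\,\|D_i\chi\|.$$

The symmetric statement holds for index $i$.

Thus query $t$ acts on $\varphi_t-J\psi_t$ by a unitary commuting with $P_i+P_j$, and then adds a vector of norm at most $3\sqrt{v_t}$ in the range of $P_i+P_j$. The component of $\varphi_t-J\psi_t$ in that range has norm at most $\sqrt{w_t}+\sqrt{2u_t}$. Its squared norm therefore grows by at most $6(\sqrt{w_t}+\sqrt{2u_t})\sqrt{v_t}+9v_t$. Since $v_t\le u_t$, the final states satisfy

$$\|\varphi-J\psi\|^2=O\Big(\sum_t\sqrt{(u_t+w_t)v_t}\Big). \tag{D2}$$

(ii) Final measurement

Write $\psi_z=\langle z|\psi\rangle$, so that $q(z)=\|\psi_z\|^2$, and put $\tilde q(z)=\|J\psi_z\|^2$. The triangle inequality gives

$$H^2\le\|\varphi-J\psi\|^2+b_e,\qquad b_e=\sum_{z:\,q(z)>0}\frac{(\tilde q(z)-q(z))^2}{q(z)}.$$

By Eq. (D1), the term for $z$ is at most

$$2\|D_iD_j\psi_z\|^2+8\|D_i\psi_z\|^2\|D_j\psi_z\|^2/q(z).$$

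Put $m_z=\sum_A|A|^2\|\psi_z^A\|^2$. Then $\sum_{i\ne j}\|D_iD_j\psi_z\|^2\le m_z$, and the Cauchy–Schwarz inequality gives $(\sum_a\|D_a\psi_z\|^2)^2\le q(z)m_z$. Hence

$$\sum_eb_e\le10\sum_A|A|^2\|\psi^A\|^2.$$

After $\tau$ queries, $\psi$ is a sum of functions of at most $\tau$ variables each, so $\psi^A=0$ for $|A|>\tau$. Lemma 5 now gives $\sum_eb_e\le10\tau\kappa$. Together with Eq. (D2), this proves the lemma. ∎
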